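# Trapping the Birth-Death Sampler — quasi-polynomial bounds for normal mixtures with bounded variances

Claude

*Autonomous unpublished manuscript*

## Abstract

Stephens (2000) introduced a continuous time birth-death sampler for mixtures with an unknown number of components, and observed it escaping from a mode which held the fixed-dimension Gibbs sampler. We ask how long the least favourable data set can hold the birth-death sampler itself. We consider univariate normal mixtures with unknown means and variances. The variances are confined to a compact subinterval of $(0,\infty)$, the number of components has an untruncated Poisson prior, and the hyperparameters are fixed.

For every set of $n$ observations in $[-R,R]$, we prove that the relaxation time is at most $\exp\{C(R^2+\log n)^2\}$. For $R=2\sqrt{\log n}$ this is sharp up to the constant, so the worst case is $n^{\Theta(\log n)}$. The lower bound is attained by samples from a finite normal mixture, depending on $n$, which is very close to a single normal. It persists under informed births at a bounded rate, split and combine moves, and componentwise Gibbs updates.

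**Keywords:** Birth-death process, MCMC, Mixture model, Multimodality, Relaxation time, Reversible jump

## 1 Introduction

Mixture likelihoods with a fixed number of components $k$ can have poor local maxima (Jin *et al.*, 2016), and Gibbs samplers for them can be slow (Tosh and Dasgupta, 2014). Richardson and Green (1997) remarked that mixing may improve when $k$ is allowed to vary. Stephens (2000, Section 4.1) saw how this happens for the galaxy data. His birth-death sampler passed between two three-component modes by temporarily holding the components of both, even though its new components were simply drawn from the prior.

This paper asks whether that way out is always available. Is there a bound on the time needed to escape which holds for *all* data sets, and if so, what is the best bound?

Existing theory addresses other questions. Cappé *et al.* (2003) obtain the birth-death process as a limit of reversible jump chains with the data held fixed. Qin (2023) proves geometric ergodicity of trans-dimensional chains, including one for normal mixtures, and Jiao *et al.* (2026) study the choice of between-model proposals. Mou *et al.* (2019) do obtain a bound polynomial in $n$, for a specially designed chain on the power posterior of a symmetric two-component model. We know of no earlier worst-case bound in terms of $n$, upper or lower, for the birth-death sampler.

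Our setting, described in Section 2, is that of univariate normal components with variances bounded above and away from zero, a Poisson prior on $k$, and fixed hyperparameters. In Section 3 we show that if all observations have size $O(\sqrt{\log n})$, then the relaxation time is at most $n^{C\log n}$. Nothing else is assumed about the data. In particular they need not come from the model, or form separated clusters.

In Section 4 we show that this order is attained. The data come from a normal density with a faint ripple superimposed. The ripple is statistically unmistakable, but a mixture cannot begin to exploit it until on the order of $\log n$ distinct components have their weights finely tuned. This obstacle defeats a wide class of samplers which introduce new components a few at a time. Within that class, births from the prior are optimal in the worst case, up to the constant in the exponent.

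Several ingredients are borrowed. The use of concavity and Carathéodory's theorem for mixtures goes back to Lindsay (1983). Reduction to logarithmically many normal components follows Ghosal and van der Vaart (2001); see also Polyanskiy and Wu (2020). The upper bound is a path argument in the sense of Diaconis and Stroock (1991) and Sinclair (1992). The lower bound combines a zero-counting result of Kalai *et al.* (2010) with an interpolation argument in the spirit of Wu and Yang (2020). Oscillating perturbations of a normal density were used for minimax bounds by Kim (2014). We discuss the scope of the results in Section 5, and give the two main proofs in appendices.

## 2 The model and the sampler

### 2.1 Notation and prior

Let $f(x;\phi)$ be the normal density with mean and variance
$$\phi=(\mu,v)\in\Phi=\mathbb R\times[v_-,v_+],\qquad 0<v_-<v_+<\infty.$$
We choose units so that $v_-<1<v_+$. For data $x_1,\dots,x_n$ and a finite measure $H$ on $\Phi$ of total mass $|H|>0$, put
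$$p_H(x)=\frac1{|H|}\int f(x;\phi)\,H(d\phi),\qquad L(H)=\prod_{i=1}^n p_H(x_i).$$
Since $p_{H+H'}$ is a convex combination of $p_H$ and $p_{H'}$, concavity of the logarithm gives
$$L(H+H')\ge\min\{L(H),L(H')\}.\tag{1}$$

A *state* is a set $y=\{(\pi_1,\phi_1),\dots,(\pi_k,\phi_k)\}$ with positive weights summing to one. We identify it with the measure having mass $\pi_j$ at $\phi_j$.

Under the prior $P$, the number $k$ is Poisson with parameter $\lambda$, conditioned to be at least one. Given $k$, the weights are uniform on the simplex. Independently of them, the $\phi_j$ are independent with density $\rho$, the product of a normal density for $\mu$ and a positive continuous density for $v$ on $[v_-,v_+]$. The posterior is $\Pi(dy)\propto L(y)P(dy)$.

Throughout, $C$ and $c$ denote positive constants which depend only on the prior and may change from line to line.

### 2.2 The birth-death process

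We study Algorithm 3.1 of Stephens (2000), with his choice of birth rate.

**Births** occur at rate $\lambda$. The new point $(\pi,\phi)$ has density $b(y;\pi,\phi)=k(1-\pi)^{k-1}\rho(\phi)$, and the old weights are multiplied by $1-\pi$. The result is written $y\cup(\pi,\phi)$.

**Deaths** occur when $k\ge2$. Component $j$ dies at rate $L(y\setminus j)/L(y)$, where $y\setminus j$ is obtained by deleting it and renormalising the weights. The total death rate is $\delta(y)$.

The number of deaths is at most the initial $k$ plus the number of births. So the process cannot explode, and in the long run it makes $2\lambda$ jumps per unit time. Stephens (2000, proof of Theorem 3.1) shows that it satisfies detailed balance with respect to $\Pi$. In particular, for $g\ge0$,
$$\int g\,\delta\,d\Pi=\lambda\iint g\big(y\cup(\pi,\phi)\big)\,b(y;\pi,\phi)\,d\pi\,d\phi\,\Pi(dy).\tag{2}$$

### 2.3 Relaxation time

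The Dirichlet form and the *relaxation time* are
$$\mathcal E(h)=\lambda\iint\big\{h\big(y\cup(\pi,\phi)\big)-h(y)\big\}^2\,b(y;\pi,\phi)\,d\pi\,d\phi\,\Pi(dy),\qquad \tau=\sup_h\frac{\operatorname{Var}_\Pi h}{\mathcal E(h)},$$
where the supremum is over bounded $h$ of positive variance. By the usual $L^2$ argument, if the initial law has density at most $D$ with respect to $\Pi$, then
$$\|\text{law at time }t-\Pi\|_{\rm TV}\le\sqrt D\,e^{-t/\tau}.\tag{3}$$

Stephens's Algorithm 3.2 alternates unit-time runs of the process with Gibbs updates. Any kernel preserving $\Pi$ is a contraction on $L^2(\Pi)$, so (3) also holds after $t$ iterations of that algorithm.

## 3 A bound for every data set

Suppose that $n\ge2$, $R\ge1$, and $|x_i|\le R$ for all $i$. Write
$$\Lambda=R^2+\log n,\qquad \Phi_R=[-R,R]\times[v_-,v_+].$$
We first record a one-sided form of the standard reduction to few components.

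**Lemma 3.1.** *There is an integer $K\le C\Lambda$ with the following property. For every finite measure $H$ on $\Phi$, there is a measure $H^\circ$ on $\Phi_R$, with at most $K$ atoms and the same total mass, such that*
$$\int f(x;\phi)\,H^\circ(d\phi)\ge(1-n^{-2})\int f(x;\phi)\,H(d\phi)\qquad(|x|\le R).$$
*Consequently $L(H^\circ+H')\ge\frac12L(H+H')$ for every $H'$.*

*Proof.* Moving $\mu$ to the nearest point of $[-R,R]$ cannot decrease $f(x;\phi)$ for $|x|\le R$. So we may assume that $H$ is a probability measure on $\Phi_R$.

For $\phi\in\Phi_R$ we have $f(x;\phi)\ge e^{-CR^2}$ on $[-R,R]$, and $|f(z;\phi)|\le e^{CR^2}$ for complex $|z|\le2R$. By Cauchy's estimates, the Taylor polynomial in $x$ of degree $N$ has error at most $2^{-N}e^{CR^2}$ on $[-R,R]$. Carathéodory's theorem gives a probability measure $H^\circ$ with at most $N+2$ atoms which matches the $H$-averages of the $N+1$ Taylor coefficients. Take $N=\lceil C\Lambda\rceil$ with $C$ large. The last assertion follows from $(1-n^{-2})^n\ge\frac12$. □

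**Theorem 3.2.** *For the model of Section 2.1 and every data set in $[-R,R]^n$,*
$$\tau\le\exp\{C(R^2+\log n)^2\}.\tag{4}$$
*Moreover,*
$$\int L\,dP\ge e^{-C\Lambda^2}\sup_HL(H).\tag{5}$$

*Proof.* See Section 6. □

The proof turns the route seen in the galaxy data into a general one. By (1), we can fade one set of components out and another in without the likelihood falling below both end values. The process has no move which changes a single weight, but it can give birth to a near copy of a component and then kill the original. The state in between may fit very badly. This does no harm, because $\mathcal E$ weights a transition by the likelihood of its *smaller* state.

Each component handled in this way costs a factor $e^{C\Lambda}$. Lemma 3.1 lets us dismantle a state while handling only $O(\Lambda)$ components at once.

**Remark 3.3.** We have $L\le C^n$ and $\int_{k=1}L\,dP\ge e^{-CnR^2}$. So (3) applies with $D=e^{CnR^2}$ to the initial law $\Pi(\cdot\mid k=1)$. From this start, both of Stephens's algorithms come within total variation distance $1/n$ of $\Pi$ by time $e^{C\Lambda^2}$.

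## 4 Example: a normal density with a faint ripple

### 4.1 The data

Let $N_s$ be the centred normal density of variance $s$, and put $p_0=N_1$. For large $n$ define
$$p_1(x)=p_0(x)(1+\epsilon\sin\omega x),\qquad \epsilon=\frac{(\log n)^2}{\sqrt n},\qquad \omega^2=\frac{1-v_-}{2v_-}\log n.\tag{6}$$
We have $p_0(x)e^{i\omega x}=e^{-\omega^2/2}p_0(x-i\omega)$ and $p_0=N_{v_-}*N_{1-v_-}$. Together these give
$$p_1(x)=\int N_{v_-}(x-\mu)\,N_{1-v_-}(\mu)\Big\{1+\epsilon n^{1/4}\sin\frac{\omega\mu}{1-v_-}\Big\}\,d\mu.$$
As $\epsilon n^{1/4}\to0$, the mixing density is positive. Thus $p_1=p_H$ for a probability measure $H$ on $\Phi$.

Take $R=2\sqrt{\log n}$. Then $p_1$ has mass $O(n^{-2})$ outside $[-R,R]$, so Lemma 3.1 gives $\|p_{H^\circ}-p_1\|_1=O(n^{-2})$. Samples of size $n$ from these two densities therefore have laws within $O(1/n)$ in total variation. Everything below holds equally for data from $p_{H^\circ}$, which is a member of the model with $O(\log n)$ components.

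### 4.2 A valley in the posterior

Nearly coincident components add little to what a mixture can express, so we count components in a way which discounts them. Set
$$\alpha=(1-v_-)/64,\qquad\theta=n^{\alpha-1/2}.$$
The *rank* $r(y)$ is the least $j\ge0$ for which there exist $\psi_1,\dots,\psi_j\in\Phi$ such that every component density of $y$ is at $L^1$ distance less than $\theta$ from
$$\operatorname{span}\{p_0,f(\cdot;\psi_1),\dots,f(\cdot;\psi_j)\}.$$
The rank is at most $k$ and does not depend on the weights. Deleting components cannot increase it, and adding a component increases it by zero or one.

**Theorem 4.1.** *Take the model of Section 2.1, and let $x_1,\dots,x_n$ be independent with density (6). There are $c_0,c>0$ such that, with $m=\lfloor c_0\log n\rfloor$, the following hold with probability tending to one. All observations satisfy $|x_i|\le2\sqrt{\log n}$, and*
$$\Pi(r\le2m)\le e^{-c(\log n)^4},\tag{7}$$
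$$\int_{m\le r\le2m}k\,d\Pi\le e^{-c(\log n)^2}\,\Pi(k=1),\tag{8}$$
$$\Pi(m\le k\le2m)\le n^{-c\log\log n}\,\Pi(k=1).\tag{9}$$

*Proof.* See Section 7. □

Almost all the posterior mass thus lies above rank $2m$. The one-component states are improbable, but the states separating them from the bulk are far more so.

### 4.3 Consequences for samplers

Call a sampler *local* if each iteration consists of a bounded number of operations of the following kinds. Each operation must preserve the posterior, extended if necessary by labels or allocation variables.

1. A unit-time run of a birth-death process with bounded total birth rate. The birth distribution may depend on the state and the data.
2. A step which introduces at most two new values of $\phi$. It may change all the weights and delete any number of components.
3. A sweep which applies a posterior-preserving update to each of $\phi_1,\dots,\phi_k$ in turn.

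Here "bounded" means bounded independently of $n$. The class contains Stephens's Algorithms 3.1 and 3.2, and their versions with data-dependent birth distributions. It also contains the sampler of Richardson and Green (1997), applied to our prior with components updated one at a time.

**Corollary 4.2.** *For the model of Section 2.1 and all large $n$,*
$$e^{c(\log n)^2}\le\sup_{|x_1|,\dots,|x_n|\le2\sqrt{\log n}}\tau\le e^{C(\log n)^2}.$$
*On the event in Theorem 4.1, every local sampler started from $\Pi(\cdot\mid k=1)$ remains at total variation distance $1-o(1)$ from $\Pi$ for $e^{c(\log n)^2}$ iterations.*

*Proof.* The upper bound is (4). For the lower bound, take data satisfying (7) and (8), and let $h$ be the indicator of $\{r\le m\}$. Then $\mathcal E(h)\le\lambda\Pi(r=m)$, while $\operatorname{Var}_\Pi h\ge\frac12\Pi(k=1)$ by (7). Now apply (8).

Next let $\mathcal V=\{m\le r\le2m\}$. For the rank to pass from at most one to above $2m$, some birth, step or single-component update must start in $\mathcal V$. In a stationary run, the expected number of these per iteration is $O(\int_{\mathcal V}k\,d\Pi)$. Indeed, operations 1 and 2 contribute $O(\Pi(\mathcal V))$, and a sweep contributes $\sum_j\Pi(\mathcal V,\,k\ge j)$.

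Conditioning the initial state on $k=1$ multiplies this bound by at most $1/\Pi(k=1)$. By (8), the chance of exceeding rank $2m$ within $t$ iterations is $O(te^{-c(\log n)^2})$. The claim follows from (7), after reducing $c$. □

**Remark 4.3.** The same argument applies with $k$ in place of $r$ and (9) in place of (8). It then allows arbitrary moves within each model, including exact draws from $\Pi(\cdot\mid k)$. On these data, any posterior-preserving chain which starts from $\Pi(\cdot\mid k=1)$ and raises $k$ by at most one per step needs $n^{c\log\log n}$ steps to converge.

## 5 Discussion

### 5.1 What varying $k$ achieves

In our model, for data of size $O(\sqrt{\log n})$, the freedom to borrow components rules out exponentially long traps. It does not give a polynomial bound. Both proofs arrive at $(\log n)^2$ by the same count: about $\log n$ components must be placed together, each with polynomial precision.

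The trap uses the fact that variances are unknown. A normal density is itself a mixture of narrower normals, which is also the source of the weak identifiability studied by Ho and Nguyen (2016). To reproduce the ripple, the sampler must first rebuild part of a component that already fits well, using many narrower ones. The early stages of this work earn essentially no reward from the ripple.

### 5.2 Limitations and extensions

Our prior differs from that of Stephens (2000) in three ways: the variances are bounded, the hyperparameters are fixed, and $k$ is not capped at 100. Both proofs use the lower bound on the variances, and we make no claim without it. The constants in Theorem 4.1 are small, so it does not predict trouble at any particular practical sample size.

The upper bound extends to $d$-variate normals, with data in a ball of radius $R$, covariance eigenvalues in $[v_-,v_+]$, and the analogous prior. In Lemma 3.1, project each mean onto that ball in its component's Mahalanobis metric, and match Taylor coefficients of total degree at most $C\Lambda$. This gives $K\le C\Lambda^d$. Section 6 proves $\tau\le e^{CK\Lambda}$ without other changes, so $\tau\le\exp(C\Lambda^{d+1})$. We do not know whether this exponent is sharp for $d\ge2$.

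## 6 Appendix: Proof of Theorem 3.2

### 6.1 Unnormalised weights

Let $\sigma(dw,d\phi)=e^{-w}\rho(\phi)\,dw\,d\phi$ on $(0,\infty)\times\Phi$, and let $Q$ be the law of the Poisson process with intensity $\lambda\sigma$. We identify a configuration $\xi$ with the measure which has mass $w$ at $\phi$ for each point $(w,\phi)$. Functions of states are evaluated at $\xi$ by normalising it. Terms involving the empty configuration are given likelihood zero.

Under $Q$, a non-empty configuration normalises to a draw from $P$. Given $k$, its total mass $S$ has the $\Gamma(k,1)$ distribution and is independent of the normalised state. Adding a point drawn from $\sigma$ therefore produces a birth with density $b$.

Fix a bounded $h$, and put
$$Z=\int L\,dQ,\qquad A(\xi,z)=L(\xi)\{h(\xi+z)-h(\xi)\}^2.$$
Then $Z\mathcal E(h)=\lambda\iint A\,d\sigma\,dQ$.

We use the multivariate Mecke equation (Last and Penrose, 2017, Chapter 4). For $g\ge0$ it states that
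$$\int\sum_{z_1,\dots,z_j\in\xi}^{\ne}g(\xi-z_1-\dots-z_j;z_1,\dots,z_j)\,Q(d\xi)=\lambda^j\iint g(\zeta;\mathbf z)\,\sigma^j(d\mathbf z)\,Q(d\zeta),\tag{10}$$
where the sum is over ordered tuples of distinct points. Define
$$J(\zeta,z)=\sum_{j=0}^{2K+1}\int A(\zeta+z_1+\dots+z_j,\,z)\,\sigma^j(d\mathbf z),\qquad J(\zeta)=\int J(\zeta,z)\,\sigma(dz).$$
With $M=n+\lceil2\lambda\rceil$, equation (10) gives
$$\int_{k(\zeta)\le M}J(\zeta)\,Q(d\zeta)\le\sum_{j=0}^{2K+1}\frac{(M+j)^j}{\lambda^{j+1}}\,Z\mathcal E(h)\le e^{CK\Lambda}Z\mathcal E(h).\tag{11}$$

### 6.2 Copies and fades

Let $\gamma=c/(nKR^2)$, with $c$ small. For $w\ge0$ and $\phi\in\Phi_R$, a *copy* of $(w,\phi)$ is a draw from $\sigma$ conditioned on the box
$$(w,w+\gamma]\times\{\phi'\in\Phi_R:\|\phi'-\phi\|_\infty\le\gamma\}.$$
We call $w$ its *nominal mass*. All copies are drawn independently. The box has $\sigma$-measure at least $e^{-w-C\Lambda}$, so a copy has density at most $e^{w+C\Lambda}$ with respect to $\sigma$.

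For $|x|\le R$, the function $\log f(x;\cdot)$ is $CR^2$-Lipschitz on $\Phi_R$. Suppose that we start from a measure of mass at least one, add at most $(2K+2)\gamma$ to its mass, and move some atoms within $\Phi_R$ by at most $\gamma$. Its likelihood is then multiplied by at least
$$e^{-CnR^2\gamma}\{1+(2K+2)\gamma\}^{-n}\ge\tfrac12.\tag{12}$$

Let $H_*$ maximise $L$ over probability measures on $\Phi_R$ with at most $K$ atoms. By Lemma 3.1, $L(H_*)\ge\frac12\sup L$. Consider the configurations consisting of one point from the box of each atom of $H_*$. They have likelihood at least $\frac14\sup L$ and $Q$-probability at least $e^{-CK\Lambda}$. This proves (5).

Now let $U$ and $V$ be measures on $\Phi_R$ with at most $K+1$ and $K$ atoms respectively, each of mass at most $M+1$. Let $\zeta$ be a configuration such that $\zeta+U$ and $\zeta+V$ have mass at least one. Put $T=\lceil(M+1)/\gamma\rceil$.

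A *fade* from $U$ to $V$ starts with $\zeta$ and one copy of each atom of $U$. It proceeds by single births and deaths, as follows.

1. For each atom of $V$, add a copy with nominal mass zero.
2. For $s=1/T,2/T,\dots,1$, first replace the copies belonging to $V$, one at a time, by copies of the atoms of $sV$. Then replace those belonging to $U$ by copies of the atoms of $(1-s)U$. Each replacement is a birth followed by a death.
3. Delete the copies belonging to $U$.

In every transition, the smaller configuration consists of $\zeta$ and at most $2K+1$ copies. Increases are made before decreases. Hence, for some $s$, the nominal masses dominate those of $(1-s)U+sV$ and exceed them in total by at most $\gamma$. By (1) and (12), the smaller configuration has likelihood at least
$$\tfrac12\min\{L(\zeta+U),L(\zeta+V)\}.\tag{13}$$

### 6.3 States with at most $M$ components

Let $\xi=\{z_1,\dots,z_k\}$ have $1\le k\le M$ and total mass $S\in[k,k+1]$. List its points in order of increasing mass, so that the first $l$ have total mass at most $2l$. Put
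$$\zeta_l=\{z_{l+1},\dots,z_k\},\qquad H_0=0,\qquad H_l=(z_1+\dots+z_l)^\circ.$$
Carrying out Carathéodory's elimination by a fixed rule makes $H_l$ measurable in $\xi$. Let $\bar z_l$ be $z_l$ with its mean moved to the nearest point of $[-R,R]$.

We construct a random path from $\xi$. Stage $l$, for $1\le l\le k$, begins with $\zeta_{l-1}$ and copies of the atoms of $H_{l-1}$. Add a copy of $\bar z_l$, delete $z_l$, and fade from $H_{l-1}+\bar z_l$ to $H_l$ with $\zeta_l$ held fixed. After stage $k$, fade from $H_k$ to $H_*$.

The path has at most $CMKT\le e^{C\Lambda}$ transitions. The law of its end point does not depend on $\xi$; let $\bar h$ be the mean of $h$ there. By Lemma 3.1, (12) and (13), the smaller configuration in every transition has likelihood at least $L(\xi)/4$.

Consider a transition whose smaller configuration retains exactly the original points $\zeta_l$. It involves at most $2K+2$ copies, of total nominal mass at most $C(l+1)$. Their joint density with respect to the corresponding power of $\sigma$ is therefore at most $e^{Cl+CK\Lambda}$. Writing $\Delta h$ for the change in $h$, we obtain
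$$L(\xi)\,E(\Delta h)^2\le e^{Cl+CK\Lambda}\times\begin{cases}J(\zeta_l)&\text{if a copy is born or dies,}\\ J(\zeta_l,z_l)&\text{if }z_l\text{ dies.}\end{cases}$$
The Cauchy–Schwarz inequality along the path now gives
$$L(\xi)\{h(\xi)-\bar h\}^2\le e^{CK\Lambda}\Big\{\sum_{l=0}^ke^{Cl}J(\zeta_l)+\sum_{l=1}^ke^{Cl}J(\zeta_l,z_l)\Big\}.\tag{14}$$

Integrate (14) over the permitted $\xi$ with respect to $Q$. Bound each term by summing over all choices of the $l$ deleted points, and in the second sum also over the choice of $z_l$ among them. By (10), the integrals of $J(\zeta_l)$ and $J(\zeta_l,z_l)$ are at most $\lambda^l/l!$ and $\lambda^l/(l-1)!$ times the left side of (11). The factorials make the sums over $l$ bounded.

Finally, given $k$, the event $S\in[k,k+1]$ is independent of the state and has probability at least $c/\sqrt M$. Removing this restriction, we obtain
$$\int_{k\le M}(h-\bar h)^2\,d\Pi\le e^{CK\Lambda}\mathcal E(h).\tag{15}$$

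### 6.4 States with more than $M$ components

Let $q_{ij}=\pi_jf(x_i;\phi_j)/p_y(x_i)$, so that $\sum_jq_{ij}=1$. For $k\ge2$,
$$\delta(y)\ge\sum_j\prod_i(1-q_{ij})\ge\sum_j\Big(1-\sum_iq_{ij}\Big)=k-n.$$
Hence $\delta\ge2\lambda+1$ when $k>M$. With $u=h-\bar h$, equation (2) gives
$$\int u^2\delta\,d\Pi\le2\mathcal E(h)+2\lambda\int u^2\,d\Pi,$$
and so
$$\int_{k>M}u^2\,d\Pi\le2\mathcal E(h)+2\lambda\int_{k\le M}u^2\,d\Pi.$$
Together with (15), this shows that $\operatorname{Var}_\Pi h\le e^{CK\Lambda}\mathcal E(h)$. Since $K\le C\Lambda$, (4) follows. □

## 7 Appendix: Proof of Theorem 4.1

For an integrable function $u$, write $a(u)=\int u(x)\sin\omega x\,dx$. Note that $a(p_0)=0$.

### 7.1 A few normal densities cannot form a ripple

**Lemma 7.1.** *Let $u$ be a real linear combination of at most $j$ normal densities with variances at least $v_-$. Then, for every $\omega>0$,*
$$|a(u)|\le\exp(C_0j-v_-\omega^2/8)\,\|u\|_1,$$
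*where $C_0$ is an absolute constant.*

*Proof.* Put $s=v_-/2$ and write $u=N_s*u_0$, where $u_0$ is also a combination of at most $j$ normal densities. We may assume $u_0\ne0$.

A non-trivial combination of $j$ normal densities with distinct variances has at most $2(j-1)$ real zeros (Kalai *et al.*, 2010). Sign changes survive a small perturbation of the variances. So in all cases the sign changes of $u_0$ occur at points $t_1<\dots<t_q$, with $q\le2j$.

Let $G(z)=\int_0^ze^{-t^2/2}dt$. This function is entire, satisfies $|G(z)|\le Ce^{(\operatorname{Im}z)^2}$, and has the sign of $z$ on the real line. It tends to $\pm\sqrt{\pi/2}$ as $\operatorname{Re}z\to\pm\infty$, uniformly for $|\operatorname{Im}z|\le1$. Hence there is $h_0\in(0,1]$ such that its only zero in the strip $|\operatorname{Im}z|\le h_0$ is the simple zero at the origin. In that strip, $|G(z)|\ge c$ whenever $|z|\ge h_0/2$.

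With $W=\sqrt{8sj}$, define
$$G_l(z)=G\{(z-t_l)/W\},\qquad F_0=1,\qquad F_l=G_1\cdots G_l\quad(l\le q).$$
Then $u_0F_q$ has constant sign on $\mathbb R$, and $|F_l(z)|\le C^j\exp\{(\operatorname{Im}z)^2/(4s)\}$.

Let $X,X'$ be independent standard normal variables. The function $\tilde F_l(x)=EF_l(x+i\sqrt sX)$ is bounded by $C^j$ on $\mathbb R$. By the mean value property,
$$(N_s*\tilde F_l)(x)=EF_l\{x+\sqrt s(X'+iX)\}=F_l(x).$$
Therefore
$$\Big|\int u_0F_l\Big|=\Big|\int u\tilde F_l\Big|\le C^j\|u\|_1.\tag{16}$$

Next put $g_0(z)=\sin\omega z$ and $g_l=\{g_{l-1}-g_{l-1}(t_l)\}/G_l$. These functions are holomorphic on the strip $|\operatorname{Im}z|\le h_0W$. Let $\|\cdot\|$ denote the supremum over that strip. Outside the disc of radius $h_0W/2$ about $t_l$ we have $|g_l|\le(2/c)\|g_{l-1}\|$, and the maximum principle extends this bound to the disc. Thus $\|g_l\|\le C^je^{\omega W}$ for $l\le q$.

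By construction,
$$g_0=\sum_{l=0}^{q-1}g_l(t_{l+1})F_l+g_qF_q.$$
Integrate this against $u_0$. Because $u_0F_q$ has constant sign, the last term contributes at most $\|g_q\|\,|\int u_0F_q|$ in absolute value. So (16) gives
$$|a(u_0)|\le C^je^{\omega W}\|u\|_1.$$
The lemma follows, since $a(u)=e^{-s\omega^2/2}a(u_0)$ and $\omega W\le s\omega^2/4+8j$. □

For the frequency in (6), $v_-\omega^2/8=4\alpha\log n$. Choose $c_0$ so that $C_0(2m+2)\le\alpha\log n$ for large $n$. Every combination $u$ of at most $2m+2$ component densities then satisfies
$$|a(u)|\le n^{-3\alpha}\|u\|_1.\tag{17}$$

### 7.2 States close to $p_0$

Put $\eta=(\log n)^3/\sqrt n$ and $\mathcal F=\{y:\|p_y-p_0\|_1\le\eta\}$. Within $\mathcal F$, states of low rank miss the ripple, and states of high rank have very small prior mass.

**Lemma 7.2.** *For large $n$:*

*(i) if $y\in\mathcal F$ and $r(y)\le2m$, then $|a(p_y)|\le3n^{-1/2-2\alpha}$;*

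*(ii) $\int_{\mathcal F\cap\{r\ge m\}}k\,dP\le e^{-c(\log n)^2}$.*

*Proof.* Write $f_j=f(\cdot;\phi_j)$ for the component densities of $y$.

(i) Decompose $f_j=s_j+e_j$, where $s_j$ lies in the span defining the rank and $\|e_j\|_1<\theta$. Then (17) applies to each $e_j$. It also applies to $\sum_j\pi_js_j-p_0$, whose norm is at most $\eta+\theta$. Hence $|a(p_y)|\le n^{-3\alpha}(\eta+2\theta)$, and $\eta\le\theta$ for large $n$.

(ii) Condition on $k$ and on $\phi_1,\dots,\phi_k$, and suppose that the rank is at least $m$. Choosing components successively and relabelling, we can arrange that
$$\operatorname{dist}_{L^1}\big(f_j,\ \operatorname{span}\{p_0,f_1,\dots,f_{j-1}\}\big)\ge\theta\qquad(j=1,\dots,m).\tag{18}$$
Write $\pi_j=w_j/S$, where the $w_j$ are independent standard exponential variables with sum $S$. The event $S\le2k$ has probability at least $\frac12$ and is independent of $y$. On this event, $y\in\mathcal F$ implies
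$$\Big\|\sum_{j=1}^kw_j(f_j-p_0)\Big\|_1\le2k\eta.\tag{19}$$

Fix $w_{m+1},\dots,w_k$. If two solutions of (19) agree in all coordinates after the $j$th, where $j\le m$, then by (18) their $j$th coordinates differ by at most $4k\eta/\theta$. By Fubini's theorem the solutions have $m$-dimensional volume at most $(4k\eta/\theta)^m$. The exponential density is at most one, so
$$P(\mathcal F,\ r\ge m\mid k)\le2(4k\eta/\theta)^m.$$
Finally, $k^{m+1}\le(m+1)!\,e^k$ and $\int e^k\,dP<\infty$. The integral in (ii) is therefore at most
$$C(m+1)!\,\{4n^{-\alpha}(\log n)^3\}^m\le e^{-c(\log n)^2}.\qquad\square$$

### 7.3 From prior mass to posterior mass

Put $L_0=\prod_ip_0(x_i)$ and $L_1=\prod_ip_1(x_i)$. Expectations below are over the data. Each of the finitely many statements about the data holds with probability tending to one.

By Section 4.1, all observations lie in $[-R,R]$ with $R=2\sqrt{\log n}$. The variable $\log(L_1/L_0)$ has mean $(\frac14+o(1))n\epsilon^2$ and variance $O(n\epsilon^2)$. Hence
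$$\tfrac15(\log n)^4\le\log(L_1/L_0)\le(\log n)^4.\tag{20}$$
Considering single components within distance $n^{-2}$ of $(0,1)$ gives
$$\int_{k=1}L\,dP\ge n^{-C}L_0.\tag{21}$$

Since $p_1$ is a mixture over $\Phi$, we have $\sup L\ge L_1$. Also $E\int(L/L_1)\,dP=1$, so $\int L\,dP\le nL_1$ by Markov's inequality. Combining each of these facts with (5),
$$\int L\,dP\ge e^{-C(\log n)^2}L_1,\qquad\sup L\le e^{C(\log n)^2}L_1.\tag{22}$$

*States outside $\mathcal F$.* We use the square root of the likelihood ratio, as in Walker and Hjort (2001). If $y\notin\mathcal F$, then $\|p_y-p_1\|_1\ge\eta-\epsilon\ge\eta/2$. The inequality $\int\sqrt{pq}\le1-\|p-q\|_1^2/8$ then gives
$$E\{L(y)/L_1\}^{1/2}\le e^{-(\log n)^6/32}.$$
By Markov's inequality, (20) and (22),
$$\int_{\mathcal F^c}kL\,dP\le(L_1\sup L)^{1/2}\int_{\mathcal F^c}k\,(L/L_1)^{1/2}\,dP\le e^{-(\log n)^5}L_0.\tag{23}$$

*States inside $\mathcal F$.* The form of (6) gives the exact identity
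$$E\{L(y)/L_0\}=\{1+\epsilon\,a(p_y)\}^n.$$
By Lemma 7.2(i), this is at most 2 on $\mathcal F\cap\{r\le2m\}$ for large $n$. Let $\mathcal A\subseteq\{r\le2m\}$ be any set not depending on the data. Markov's inequality and (23) give
$$\int_{\mathcal A}kL\,dP\le L_0\Big\{n\int_{\mathcal A\cap\mathcal F}k\,dP+e^{-(\log n)^5}\Big\}.\tag{24}$$

We apply (24) three times.

- With $\mathcal A=\{r\le2m\}$, the right side is at most $CnL_0$. Together with (20) and (22), this proves (7).
- With $\mathcal A=\{m\le r\le2m\}$, Lemma 7.2(ii) and (21) prove (8).
- With $\mathcal A=\{m\le k\le2m\}$, which is allowed because $r\le k$, the Poisson tail bound $\int_{k\ge m}k\,dP\le e^{-cm\log m}$ and (21) prove (9). □
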